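# The Capacity Cost of Never Resizing a Service in Vehicular Edge Computing: Tight Bounds for Power-Law Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler in Vehicular Edge Computing (VEC) can resize all running services in every cycle (*SchedAll*) or leave them untouched (*SchedRemain*). We determine how much more capacity the second mode needs to serve the same tasks within their deadlines. We assume $d$ divisible resources, a given service deployment, fixed channel rates, and stages whose speed is the $\gamma$-th power of their allocation, $0<\gamma\le1$.

If tasks only arrive, the algorithm $\mathtt{ClipPrice}$ needs at most $1+c_\gamma\ln d$ times the capacity, where $c_\gamma=(1+\gamma)^{-1-1/\gamma}$. For every $d$ and $\gamma$, this is optimal to within an additive $0.01$. If tasks also leave without notice, the optimal factor is $\Theta(d^{1/(2+2\gamma)})$ for fixed $\gamma$, and the algorithm $\mathtt{SeniorSplit}$ attains it. For linear speedup, the two factors are $1+\frac14\ln d$ and $\Theta(d^{1/4})$. Both algorithms are deterministic, and both lower bounds allow randomization.

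## I. Introduction

VEC lets vehicles run time-critical tasks on Roadside Units (RSUs). An offloaded task passes through several stages, such as uploading and processing, under one deadline. Resources can therefore replace each other: a task with more bandwidth uploads sooner and needs fewer computing units. The best trade-off for a task depends on all the other tasks, including those that have not yet arrived.

Gao and Easwaran [1] recently proposed a service subscription framework with two scheduling modes. *SchedAll* stops all services and optimizes their allocations again. *SchedRemain* keeps running services unchanged and fits new requests into the remaining capacity. In their simulations, SchedAll has the higher predicted utility, but SchedRemain has the higher measured utility, partly because it avoids service re-initialization. Their approximation guarantee concerns a single cycle and does not bound the loss caused by old allocations.

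This paper asks: *how much capacity does SchedRemain need to serve every task sequence that SchedAll can serve?* We study any number $d$ of resources. One RSU in [1] has $d=2$. Larger values arise when services span several links and servers, as in collaborative perception. For divisible resources, a given deployment and fixed channel rates, our contributions are as follows.

- For power-law tasks that only arrive, we give an algorithm with capacity factor $1+c_\gamma\ln d$. No online algorithm improves on it by $0.01$ (Theorems 1 and 2).
- For power-law tasks that may leave, we show that the optimal factor is $\Theta(d^{1/(2+2\gamma)})$, with constants depending only on $\gamma$ (Theorems 3 and 4). Departures thus turn a logarithmic cost into a polynomial one.
- We extend both upper bounds, with arbitrarily small additive loss, to response times that are convex and nondecreasing in the $(-\gamma)$-th powers of the allocations (Theorem 5). This class includes mixed exponents, Amdahl's law and parallel stages.

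Section II reviews related work, and Section III gives the model. Sections IV and V treat arrivals and departures. Section VI covers general response times, and Section VII concludes.

## II. Related Works

The approximation algorithms for joint offloading and resource allocation in [1]–[3] optimize one known set of requests. Splitting an end-to-end deadline among stages is a classical real-time problem [4], [5], related to Kleinrock's square-root capacity assignment [6]. We know of no earlier tight bound, as a function of $d$, on the cost of making these splits irrevocably.

The closest work is on online load balancing. When each permanent job offers a set of load vectors, potential-function algorithms are $\mathcal O(\log d)$-competitive [7], [8]; see [9], [10] for recent minimax treatments. For arbitrary sets, the construction of Azar, Naor and Rom [11] rules out a leading term below $\ln d$, even with fractional assignments. We show that deadline constraints lower the leading constant to exactly $c_\gamma\le 1/e$. Our algorithm uses exponential prices as in [7], and our lower bound reweights the nested sets of [11].

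For temporary jobs, the optimal ratio is $\Theta(\sqrt d)$ under restricted assignment [12], [13], and the deterministic ratio is $\Omega(d/\log d)$ on unrelated machines [14]. A job in these models chooses one machine, whereas our tasks need all of their stages. Our second algorithm borrows the seniority rule of the Robin-Hood algorithm [13]. To reach $d^{1/4}$ for linear speedup, we apply that rule at a sequence of thresholds, to geometrically shrinking parts of each task.

## III. System Model and Problem Formulation

The system has $d$ divisible resources, each with nominal capacity $1$. Fix a speedup exponent $\gamma\in(0,1]$. A *power-law task* $i$ has a nonzero workload vector $\alpha_i\in\mathbb R_{\ge0}^d$, whose support is determined by its deployment. An allocation $x_i\in\mathbb R^d_{\ge0}$ meets its deadline if

$$\sum_{r:\,\alpha_{ir}>0}\frac{\alpha_{ir}}{x_{ir}^{\gamma}}\le1. \tag{1}$$

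For $d=2$ and $\gamma=1$, this is the deadline constraint of [1] with linear processing speedup. The two workloads are then the uploading and processing times on a whole RSU, divided by the deadline. We write $v_{ir}=\alpha_{ir}^{1/(1+\gamma)}$, $v_i(Q)=\sum_{r\in Q}v_{ir}$ and $[d]=\{1,\dots,d\}$.

A task set is *feasible* if it has allocations $x_i^*$ that satisfy (1) and $\sum_i x^*_{ir}\le1$ for all $r$. A finite sequence of arrivals and departures is *admissible* if the active tasks are feasible after every event. These are the sequences that an optimal SchedAll scheduler can serve.

**Definition 1 (Capacity Factor).** An online algorithm gives each arriving task an allocation satisfying (1), which stays fixed until the task leaves. It knows neither future arrivals nor departure times. The *load* of a resource is its total allocation to active tasks. The algorithm has capacity factor $\rho$ if the peak load is at most $\rho$ on every admissible sequence. For a randomized algorithm, we use the expected peak load.

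*Uniform Tasks.* A uniform task of size $\nu$ on a set $S$ has $\alpha_{ir}=\nu^\gamma/|S|$ for $r\in S$, and zero workload elsewhere. Giving $\nu$ on every resource of $S$ meets its deadline. Conversely, since $x^{-\gamma}$ is convex, (1) implies

$$\frac1{|S|}\sum_{r\in S}x_{ir}\ge\nu. \tag{2}$$

Both upper bounds use feasibility through the following form of Schur's test.

**Lemma 1.** *For every feasible task set:*

*(i) $\sum_r\big(\sum_i g_iv_{ir}\big)^{1+\gamma}\le\sum_i g_i^{1+\gamma}$ for all $g_i\ge0$;*

*(ii) $\sum_r\big(\sum_i v_{ir}\,v_i(Q)^{1/\gamma}\big)^{1+\gamma}\le|Q|$ for all $Q\subseteq[d]$.*

*Proof.* For each $r$, Hölder's inequality gives

$$\Big(\sum_i g_iv_{ir}\Big)^{1+\gamma}\le\Big(\sum_i x^*_{ir}\Big)^{\gamma}\sum_{i:\,\alpha_{ir}>0}\frac{g_i^{1+\gamma}\alpha_{ir}}{(x_{ir}^*)^{\gamma}}.$$

The first factor is at most $1$. Summing over $r$ and applying (1) proves (i).

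For (ii), let $g_i=v_i(Q)^{1/\gamma}$ and $G=\sum_i g_i^{1+\gamma}$. By Hölder's inequality and (i),

$$G=\sum_{r\in Q}\sum_i g_iv_{ir}\le|Q|^{\gamma/(1+\gamma)}G^{1/(1+\gamma)}.$$

Hence $G\le|Q|$, and (i) gives the claim. ∎

## IV. Clipped Price Algorithm for Arrivals

### A. The Algorithm (ClipPrice)

Let $a=(1+\gamma)^{-1/\gamma}$ and $\lambda=c_\gamma\ln d=\frac{a\ln d}{1+\gamma}$. Define

$$F(X)=\begin{cases}X,&0\le X\le a,\\ a\,e^{(X-a)/a},&a\le X\le a+\lambda,\\ d^{1/(1+\gamma)}(X-\lambda),&X\ge a+\lambda.\end{cases}$$

The function $F$ is increasing and continuously differentiable. Its derivative is an exponential price, clipped to the range $[1,d^{1/(1+\gamma)}]$. Let $X_r$ be the current load of resource $r$, initially $0$.

> **Algorithm 1: $\mathtt{ClipPrice}$** (on the arrival of task $i$)
>
> 1. For $g>0$, let $x_r(g)=F^{-1}\big(F(X_r)+g\,v_{ir}\big)-X_r$.
> 2. Find the value $g_i$ for which $x(g_i)$ satisfies (1) with equality.
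> 3. Allocate $x_{ir}=x_r(g_i)$ and set $X_r\leftarrow X_r+x_{ir}$ for all $r$.

**Time Complexity.** On the support of $v_i$, each $x_r(g)$ increases continuously from $0$ to $\infty$. Thus $g_i$ exists and is unique. Line 2 is one monotone scalar equation, and each bisection step takes $\mathcal O(d)$ operations.

**Theorem 1.** *For power-law tasks without departures, $\mathtt{ClipPrice}$ has capacity factor $1+c_\gamma\ln d$.*

*Proof.* Suppose task $i$ raises the load of $r$ across the interval $I_{ir}$, whose length is $x_{ir}$. By line 1, $g_iv_{ir}=\int_{I_{ir}}F'$. By line 2 and Hölder's inequality,

$$g_i^{1+\gamma}=\sum_{r:\,v_{ir}>0}\frac{(g_iv_{ir})^{1+\gamma}}{x_{ir}^{\gamma}}\le\sum_r\int_{I_{ir}}(F')^{1+\gamma}.$$

At any time, the intervals $I_{ir}$ partition $[0,X_r]$, and $F(X_r)=\sum_i g_iv_{ir}$. Summing over $i$ and applying Lemma 1(i) gives

$$\sum_r P(X_r)\ge0,\qquad\text{where } P(X)=\int_0^X(F')^{1+\gamma}-F(X)^{1+\gamma}. \tag{3}$$

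Let $\phi(s)=s-s^{1+\gamma}$. This function is largest at $s=a$ and is negative for $s>1$. We evaluate $P$ on the three pieces of $F$.

- On $[0,a]$, we have $P=\phi$.
- On $[a,a+\lambda]$, we have $(F')^\gamma=(1+\gamma)F^\gamma$. Thus $P'=0$ and $P=\phi(a)$.
- For $X\ge a+\lambda$, we have $P(X)=\phi(a)+d\,\big(\phi(X-\lambda)-\phi(a)\big)$.

Therefore $P\le\phi(a)$ everywhere. If some $X_r$ exceeded $1+\lambda$, then $P(X_r)<-(d-1)\phi(a)$. The other $d-1$ terms in (3) sum to at most $(d-1)\phi(a)$, a contradiction. ∎

### B. Lower Bound

**Theorem 2.** *Let $\sigma=1/(1+\gamma)$. For power-law tasks without departures, every online algorithm, randomized or not, has capacity factor at least*

$$\sum_{k=1}^d\big(k^\sigma-(k-1)^\sigma\big)^{1+1/\gamma}\;>\;1+c_\gamma\ln d-0.01 .$$

*Proof.* Let $p=1+1/\gamma$. Set $w_k=k^\sigma-(k-1)^\sigma$ for $k\le d$, and $w_{d+1}=0$. This sequence is strictly decreasing, so $\nu_k=k^\sigma\big(w_k^{1/\gamma}-w_{k+1}^{1/\gamma}\big)$ is positive. Number the resources in a uniformly random order that is hidden from the algorithm. For $k=d,d-1,\dots,1$, release a uniform task of size $\nu_k$ on resources $1,\dots,k$.

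**Admissibility.** Give task $k$ the allocation $x^*_{kr}=\nu_kk^{-\sigma}w_r^{-1/\gamma}$ for $r\le k$. The left side of (1) equals $k^{\sigma\gamma-1}\sum_{r\le k}w_r=1$. The load of resource $r$ telescopes to $w_r^{-1/\gamma}\sum_{k\ge r}\nu_kk^{-\sigma}=1$.

**Online Load.** When task $k$ arrives, resource $1$ is uniformly distributed over its support, given everything the algorithm has seen. By (2), the expected final load of resource $1$ is at least $\sum_k\nu_k$. Summation by parts gives $\sum_k\nu_k=\sum_kw_k^p$.

**The Gap.** We have $w_1=1$, $c_\gamma=\sigma^p\le1/e$, and $w_k=\sigma\int_{k-1}^kt^{-1/p}dt$. For $k\ge2$, two applications of Jensen's inequality give

$$w_k^p\ge c_\gamma\exp\Big(-\int_{k-1}^k\ln t\,dt\Big)\ge\frac{c_\gamma}{k-1/2}.$$

Let $e_k=\ln\frac k{k-1}-w_k^p/c_\gamma$. The first inequality gives $e_2\le\ln2-e/4<0.0136$. For $k\ge3$, put $u=1/(2k-1)$. The second inequality gives

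$$e_k\le\ln\frac{1+u}{1-u}-2u\le\frac{2u^3}{3(1-u^2)}=\frac1{6k(k-1)(2k-1)}.$$

Using $2k-1\ge9$ for $k\ge5$, these bounds sum to at most $\frac1{180}+\frac1{504}+\frac1{216}<0.0122$. Hence

$$1+c_\gamma\ln d-\sum_{k=1}^dw_k^p=c_\gamma\sum_{k=2}^de_k<\frac{0.026}{e}<0.01.\qquad∎$$

**Discussion.** The number $1/c_\gamma=(p/(p-1))^p$ is the sharp constant in Hardy's inequality [15]. Table I evaluates the two theorems. For one RSU with linear speedup and no departures, never resizing a service costs about $17\%$ extra capacity in the worst case.

**Table I. Intervals containing the optimal capacity factor without departures**

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| $\gamma=1$ | [1.171, 1.174] | [1.272, 1.275] | [1.344, 1.347] |
| $\gamma=1/2$ | [1.202, 1.206] | [1.322, 1.326] | [1.407, 1.411] |

## V. Seniority Splitting Algorithm for Departures

With departures, a task may outlive the congestion that justified its allocation, so the argument for (3) fails. Throughout this section, let $\Delta=d^{1/(2+2\gamma)}$.

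### A. The Algorithm (SeniorSplit)

The allocation $x_{ir}=v_{ir}\,v_i([d])^{1/\gamma}$ satisfies (1) with equality. For $\gamma=1$, it is the square-root rule. We call its load $q_r=\sum_{i\text{ active}}v_{ir}\,v_i([d])^{1/\gamma}$ the *nominal load* of $r$. By Lemma 1(ii), after every event,

$$\sum_rq_r^{1+\gamma}\le d. \tag{4}$$

This rule therefore has capacity factor $\Delta^2$. $\mathtt{SeniorSplit}$ reduces the factor to $\mathcal O(\Delta)$ by sparing the resources whose nominal load has been high for the longest time.

Number the events $1,2,\dots$, and let event $0$ denote the empty system. For $j\ge0$, define the threshold $\tau_j=4^{(j+1)/\gamma}\Delta$. The *stamp* $s_j(r)$ is the latest event so far after which $q_r\le\tau_j$. Stamps are updated at both arrivals and departures.

> **Algorithm 2: $\mathtt{SeniorSplit}$** (on the arrival of task $i$)
>
> 1. Add task $i$ to the nominal loads and update the stamps.
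> 2. Set $U\leftarrow\{r:v_{ir}>0\}$. Run lines 3–5 for $j=0,1,\dots$ until $U=\emptyset$.
> 3. Set $R_{ij}\leftarrow v_i(U)$.
> 4. Remove resources from $U$ one at a time, largest $s_j$ first, until $v_i(U)\le R_{ij}/16$. Break ties arbitrarily.
> 5. Allocate $x_{ir}=v_{ir}\,(2^{j+1}R_{ij})^{1/\gamma}$ on each resource removed in this round.

**Time Complexity.** Each round removes a resource, so there are at most $d$ rounds. By (4), thresholds $\tau_j\ge\Delta^2$ are never exceeded, so only $\mathcal O(\log d)$ stamps per resource need to be stored. An event takes $\mathcal O(d^2\log d)$ operations.

**Theorem 3.** *For power-law tasks with departures, $\mathtt{SeniorSplit}$ has capacity factor $4\cdot8^{1/\gamma}\Delta$. For $\gamma=1$, this is $32\,d^{1/4}$.*

*Proof.* A resource removed in round $j$ contributes $v_{ir}/(2^{j+1}R_{ij})$ to the left side of (1). Round $j$ thus contributes at most $2^{-j-1}$, and every deadline is met.

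Fix an event $T$, a resource $r$ and a round $j$. Let $\mathcal A$ be the set of tasks that are active after event $T$ and that removed $r$ in round $j$. Let $t_0$ be the value of $s_j(r)$ after event $T$. We split $\mathcal A$ by arrival time.

**Arrivals up to $t_0$.** All these tasks were active after event $t_0$, so their nominal loads on $r$ sum to at most $\tau_j$. Line 4 gives $R_{ij}\le16^{-j}v_i([d])$. Their actual load on $r$ is therefore at most

$$\big(2^{j+1}16^{-j}\big)^{1/\gamma}\tau_j=2^{(3-j)/\gamma}\Delta .$$

**Arrivals after $t_0$.** Suppose $t_0<T$, since otherwise there are none. Let $Q$ be the set of resources whose nominal load exceeds $\tau_j$ after event $t_0+1$. By (4), $|Q|^{1/(1+\gamma)}\le\Delta^2/\tau_j$.

Consider a task $i\in\mathcal A$ that arrived at an event in $(t_0,T]$. At that event, $s_j(r)=t_0$. Just before $r$ was removed, $v_i(U)>R_{ij}/16$, and every resource in $U$ had stamp at most $t_0$. All these resources belong to $Q$, by the definition of the stamps. Hence $R_{ij}<16\,v_i(Q)$.

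The set $Q$ is the same for all such tasks. They are also jointly feasible, because they are active after event $T$. By Lemma 1(ii), their load on $r$ is at most

$$2^{(j+5)/\gamma}\sum_iv_{ir}\,v_i(Q)^{1/\gamma}\le2^{(j+5)/\gamma}\,\frac{\Delta^2}{\tau_j}=2^{(3-j)/\gamma}\Delta .$$

Adding both parts over all rounds, the load of $r$ is at most $2\cdot8^{1/\gamma}\Delta\sum_{j\ge0}2^{-j/\gamma}\le4\cdot8^{1/\gamma}\Delta$. ∎

### B. Lower Bound

**Theorem 4.** *Let $k\ge2$ be an integer with $k^{2+2/\gamma}\le d$. For power-law tasks with departures, every online algorithm, randomized or not, has capacity factor at least $\frac12(k/2)^{1/\gamma}$, even if each task uses only $k$ resources. Consequently, for every $d$, the factor is at least $\frac12\,4^{-1/\gamma}\Delta$.*

*Proof.* Let $\nu=2^{-1/\gamma}\le\frac12$ and $L=\lceil k^{1/\gamma}/2\rceil\le k^{1/\gamma}$. Every task will be uniform of size $\nu$ on $k$ resources, so each of its nonzero workloads equals $1/(2k)$.

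A *star of order $j$* consists of a center resource and $j$ active tasks. Each of these tasks uses the center and $k-1$ leaf resources that no other active task uses. Procedure $\mathtt{Build}(0)$ reserves an unused resource as a star of order $0$. For $j\ge1$, $\mathtt{Build}(j)$ proceeds as follows.

1. Call $\mathtt{Build}(j-1)$ successively $k$ times, obtaining $k$ disjoint stars.
2. Release one task on their $k$ centers.
3. Choose one of these centers uniformly at random. All tasks of the other $k-1$ stars depart, and their leaves become unused.

The task from step 2 stays, and the losing centers become its leaves. The result is a star of order $j$. The adversary runs $\mathtt{Build}(L)$, which does not depend on the algorithm's decisions.

**Number of Resources.** The recursion holds at most $L(k-1)+1\le Lk$ stars at a time. Each has at most $Lk$ resources. Thus $(Lk)^2\le k^{2+2/\gamma}\le d$ resources suffice.

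**Admissibility.** Give each task of a star the allocation $1$ on its leaves and $k^{-1/\gamma}$ on its center. The left side of (1) is $\frac{k-1}{2k}+\frac12<1$. Until step 3 ends, give the task from step 2 the allocation $\nu$ on each of its resources. A center used by that task has load at most $(L-1)k^{-1/\gamma}+\nu\le1$. Any other center has load at most $Lk^{-1/\gamma}\le1$, and each leaf has load $1$.

**Online Load.** We show by induction that, after any earlier history, the center returned by $\mathtt{Build}(j)$ has expected load at least $j\nu$. This is trivial for $j=0$. For $j\ge1$, each of the $k$ centers has expected load at least $(j-1)\nu$ after step 1. By (2), step 2 raises their average load by at least $\nu$. Step 3 chooses a center independently of these loads and removes none of its tasks. This completes the induction.

The final center thus has expected load at least $L\nu\ge\frac12(k/2)^{1/\gamma}$.

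For the last claim, take $k=\lfloor\Delta^\gamma\rfloor\ge\Delta^\gamma/2$. If this gives $k=1$, the claimed bound is below $1$ and holds trivially. ∎

**Discussion.** Suppose each task uses at most $h$ resources. Splitting its deadline equally gives $x_{ir}=(h\alpha_{ir})^{1/\gamma}\le h^{1/\gamma}x^*_{ir}$. Together with Theorems 3 and 4, this shows that the optimal factor with departures is $\Theta\big(\min\{h^{1/\gamma},\,d^{1/(2+2\gamma)}\}\big)$ for fixed $\gamma$.

The results of this section determine worst-case growth rates. The lower-bound sequence is exponentially long, and for small $d$ the bound $\Delta^2$ from (4) is better than Theorem 3.

## VI. General Response-Time Functions

Uploading and processing need not share an exponent. This section reduces a larger class of tasks to power-law tasks.

**Definition 2 (Scalable Task).** A task using the resource set $S$ is *$\gamma$-scalable* if its deadline constraint is $H\big((x_r^{-\gamma})_{r\in S}\big)\le1$. Here $H:\mathbb R^S_{\ge0}\to\mathbb R$ is continuous, convex and nondecreasing in each coordinate.

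Constant stage times and stage times $\alpha/x^{\beta}$ with $\beta\ge\gamma$ have this form, as do their sums and maxima. The class therefore includes Amdahl's law, saturating speedup, and the longest path through a task graph. Feasibility and capacity factors are defined as before.

**Theorem 5.** *For $\gamma$-scalable tasks and every $\varepsilon>0$, there are deterministic online algorithms with capacity factor $1+c_\gamma\ln d+\varepsilon$ without departures, and $4\cdot8^{1/\gamma}\Delta+\varepsilon$ with departures.*

We follow the standard derivation of approachability from no-regret learning [16], using this guarantee for online gradient ascent [17]. On a compact convex set of diameter at most $D$, it chooses each point $\alpha^n$ before seeing the vector $y^n$. If $\|y^n\|_2\le G$ for $n=1,\dots,N$, then

$$\max_\alpha\sum_n\langle\alpha,y^n\rangle\le\sum_n\langle\alpha^n,y^n\rangle+DG\sqrt N .$$

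*Proof.* We simulate the algorithm of Theorem 1 or 3, whose factor we denote by $\rho$. Fix $\eta>0$. When the $i$-th task arrives, let

$$K=\{y\ge0:H(y)\le1\},\qquad K^\circ=\{\alpha\ge0:\langle\alpha,y\rangle\le1\ \text{ for all }y\in K\}.$$

The set $K$ is closed, convex and downward closed. It contains the all-ones vector because the task is feasible. Hence $K^\circ$ is compact, with diameter at most $\sqrt2$.

A vector $y\ge0$ lies in $K$ if $\langle\alpha,y\rangle\le1$ for all $\alpha\in K^\circ$. Indeed, a point outside $K$ is separated from it by a hyperplane, and downward closure lets us replace the negative coefficients of that hyperplane by zero.

Set $\xi=\eta/(i(i+1))$ and $N=\lceil2d\,\xi^{-2\gamma}/\eta^2\rceil$. For $n=1,\dots,N$, do the following.

1. Let gradient ascent choose $\alpha^n\in K^\circ$.
2. Submit a power-law piece with workloads $\alpha^n/N^\gamma$, and write its allocation as $x^n/N$. If $\alpha^n=0$, submit nothing and set $x^n=0$.
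3. Return $y^n_r=(x^n_r+\xi)^{-\gamma}$, $r\in S$, to gradient ascent.

All pieces depart with their task. If $x^*$ meets the task's deadline, then $x^*/N$ meets the deadline of each piece. The simulated sequence is therefore admissible.

Let $\bar x$ and $\bar y$ be the averages of the $x^n$ and the $y^n$. Each piece meets its deadline, so $\langle\alpha^n,y^n\rangle\le1$. The regret bound with $G=\sqrt d\,\xi^{-\gamma}$ then gives $\bar y/(1+\eta)\in K$.

Allocate $x_{ir}=(1+\eta)^{1/\gamma}(\bar x_r+\xi)$ for $r\in S$. By convexity, $x_{ir}^{-\gamma}\le\bar y_r/(1+\eta)$, so the task meets its deadline. The vector $\bar x$ is the total allocation of its pieces, and the values $\xi$ sum to at most $\eta$ over all tasks. Every load is thus at most $(1+\eta)^{1/\gamma}(\rho+\eta)$, which is below $\rho+\varepsilon$ for small $\eta$. ∎

**Discussion.** Power-law tasks are $\gamma$-scalable, so Theorems 2 and 4 also hold for this class. For one RSU without departures, a factor of $1.26>1+(\ln2)/e$ suffices for $\gamma$-scalable tasks, whatever the value of $\gamma$. Arbitrary profiled execution times, which [1] permits, need not be $\gamma$-scalable.

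## VII. Conclusion

This paper measured the capacity that a VEC scheduler gives up by never resizing a running service. For divisible resources, a given deployment, fixed channel rates and power-law speedup, the optimal factor is within $0.01$ of $1+c_\gamma\ln d$ when tasks only arrive. It is $\Theta(d^{1/(2+2\gamma)})$ for fixed $\gamma$ when they also leave without notice. Future work includes integral allocations and hybrid modes in which each service may be resized a bounded number of times.
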